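# A Deterministic Approximation Scheme for Stochastic Minimum Spanning Trees in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected length of the minimum spanning tree (MST) of a stochastic set of points in an arbitrary finite metric space. Kamousi and Suri showed that this quantity is #P-hard to compute, and gave a deterministic $O(\log n)$ approximation. Later work gave randomized approximation schemes, and a deterministic scheme for the Euclidean plane. We give a deterministic $(1\pm\epsilon)$-approximation for every metric, with rational distances and probabilities. Its running time is $2^{O(\epsilon^{-3}\log(1/\epsilon))}$ times a fixed polynomial in the input size, so the ratio $1+o(1)$ is attainable in polynomial time. The algorithm applies when points are active independently, and also when independent nodes choose among finitely many locations.

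The scheme is not fully polynomial. For independent points, we show that a deterministic fully polynomial scheme exists if and only if two-terminal reliability under node failures has a deterministic fully polynomial additive approximation. Without the triangle inequality, even the ratio $2^{n^{1-\gamma}}$ is #BIS-hard for every fixed $0<\gamma<1$.

## 1 Introduction

The cost of a network must often be estimated before its participants are known. Some sites will be switched off, and others may turn up at any of several locations. The expected length of the minimum spanning tree is a basic measure of this cost. In this paper, we ask how accurately it can be computed without random sampling.

Let $V$ be a set of $n$ points with rational distances $d(u,v)$ that satisfy the triangle inequality. Distinct points may be at distance zero. The points are partitioned into *groups*, and $g(v)$ denotes the group of $v$. Each point has a rational probability $p_v$. We write $p(S)=\sum_{v\in S}p_v$, and require $p(A)\le 1$ for each group $A$. Independently of the others, each group activates at most one of its points, choosing $v$ with probability $p_v$. If $X$ is the set of active points, we want to estimate
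$$\mu=\mathbb E[MST(X)],$$
where sets of at most one point have cost zero.

We call such an input a *metric stochastic set*. When all groups are singletons, it is the model of *independent points* of Kamousi and Suri [9]. When a group lists the possible positions of one node, it is the *locational* model [7, 8].

### 1.1 Our Results

Our main result (Theorem 3.1) is a deterministic algorithm that estimates $\mu$ within a factor $1\pm\epsilon$, for every metric stochastic set $I$, in time
$$2^{O(\epsilon^{-3}\log(1/\epsilon))}\,|I|^{O(1)}.$$
Here $|I|$ is the length of the input, and the exponent of $|I|$ is an absolute constant. No assumption is made on the dimension, on the spread of the distances, or on the size of the probabilities. Taking $\epsilon=\Theta((\log\log n/\log n)^{1/3})$ replaces the $O(\log n)$ ratio of [9, Theorem 4.1] by $1+o(1)$, still in deterministic polynomial time.

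The proof has two parts. First, we add a sparse set of points, the *skeleton*, drawn from a sample space of polynomial size. The skeleton hardly changes the expected MST length, but it lets us ignore most random points at each distance scale. The errors made at all scales then add up to a small fraction of $\mu$, with no logarithmic loss. Second, we estimate the number of connected components at each scale. Only small components matter. We express their probabilities through systems of pairwise constraints, which avoids enumerating $n^{\mathrm{poly}(1/\epsilon)}$ candidate components.

Two short reductions describe the limits of this result. For non-metric costs, even a very coarse approximation is as hard as approximately counting independent sets in bipartite graphs (Theorem 2.1). For independent points, making the deterministic running time polynomial in $1/\epsilon$ is equivalent to derandomizing the additive estimation of two-terminal reliability under node failures (Theorem 6.1).

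### 1.2 Related Work

Kamousi and Suri [9] proved the problem #P-hard for general graphs and for points in three dimensions. Kamousi, Chan and Suri [8] extended the hardness to the plane. For independent points, they also gave a fully polynomial randomized approximation scheme (FPRAS) in any metric, and a deterministic approximation scheme in the Euclidean plane based on shifted quadtrees. For the locational model they obtained a constant factor, which Huang and Li [7] improved to an FPRAS.

For independent points in a general metric, a deterministic constant factor can also be extracted from the a priori tour algorithm of Shmoys and Talwar [12]. We know of no earlier deterministic approximation scheme for general metrics, in either model. The randomized schemes retain a better dependence on $\epsilon$ than ours.

Several of our tools come from earlier work. Estimating the MST length by counting small components of threshold graphs is due to Chazelle, Rubinfeld and Trevisan [1]. Czumaj and Sohler [3] developed this for metrics, where nearby points can be discarded. Connecting active points to a sample of the input is the idea behind [12], and our bound on the distance to the skeleton is a limited-independence version of that analysis. We also need to show that the sample preserves the MST length up to $1\pm\epsilon$.

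The greedy selection in Section 5 is the constructive form of Maurey's sampling argument [10], closely related to kernel herding [2]. Yin and Zhang [13] recently used it for deterministic counting in spin systems, computing the required inner products by dynamic programming over a Markov chain. We apply the same technique to a chain indexed by a tree, and include a full proof.

## 2 Hardness of Approximation in General Graphs

Let #BIS be the problem of counting independent sets in a bipartite graph. Whether it has an FPRAS is a longstanding question [4]. The following theorem explains why we assume a metric. It is a direct adaptation of the Provan–Ball construction [11], which is used for two-terminal unreliability in [5, 6].

**Theorem 2.1.** *Fix $0<\gamma<1$. Consider complete graphs on $n$ nodes, with edge costs in $\{0,1\}$ and independent node probabilities in $\{1/2,1\}$. If a randomized polynomial-time algorithm approximates their expected MST cost within a factor $2^{n^{1-\gamma}}$, then #BIS has an FPRAS.*

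*Proof.* Let $B$ be a bipartite graph with $m$ nodes and $i(B)$ independent sets. Take $k$ disjoint copies of $B$, giving each node probability $1/2$, and add nodes $s,t$ of probability 1. Give cost 0 to the edges of the copies, to the edges from $s$ to all left nodes, and to the edges from $t$ to all right nodes. All other edges cost 1.

The MST costs 1 if the active nodes form an independent set in every copy, and 0 otherwise. Its expectation is therefore $(i(B)/2^m)^k$. Since $n\le 3km$, taking the $k$th root of the estimate approximates $i(B)/2^m$ within a factor $2^{3m/k^\gamma}$. This is at most $1+\epsilon$ for some $k$ polynomial in $m/\epsilon$. □

## 3 Stochastic MSTs in Metric Spaces

**Theorem 3.1.** *Given a metric stochastic set $I$ and $0<\epsilon\le 1/2$, we can deterministically compute a number $\hat\mu$ with*
$$(1-\epsilon)\,\mathbb E[MST(X)]\le\hat\mu\le(1+\epsilon)\,\mathbb E[MST(X)]$$
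*in time $2^{O(\epsilon^{-3}\log(1/\epsilon))}|I|^{O(1)}$.*

We prove this by a reduction to counting components. A *stochastic graph* is an undirected graph whose nodes are grouped and activated by the rule of Section 1. A node is *sure* if it forms a group by itself and has probability 1.

For a stochastic graph $G$ with a sure root, let $\kappa(G)$ be the number of components of the active subgraph that do not contain the root. Let $w(G)$ be the sum of the probabilities of the non-root nodes. Theorem 4.1, proved below, estimates $\mathbb E[\kappa(G)]$ within $\pm\xi w(G)$ in deterministic time $2^{O(\xi^{-1}\log(1/\xi))}|G|^{O(1)}$.

### 3.1 The Construction

Order the groups, and condition on the active point of the first group that activates one. There are at most $n$ such events, and their probabilities are explicit products. In each conditional instance the chosen point is sure, the earlier groups disappear, and the later groups are unchanged. Relative errors are preserved by a nonnegative weighted sum. We may therefore assume that $V$ contains a sure point $o$.

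Set $\eta=1/\lceil 101/\epsilon\rceil$. Number the points $0,\dots,n-1$, and choose a prime $Q$ with $n\le Q\le 2n$. For $a,b\in\{0,\dots,Q-1\}$, let
$$Z_{a,b}=\{v\ne o:\ (av+b \bmod Q)<\lfloor \eta p_vQ\rfloor\}.$$
The *skeleton* is
$$Z=\{o\}\cup Z_{a,b}\cup Z_{a',b'}.$$
It may contain several points of one group. In the analysis, $(a,b,a',b')$ is uniform and independent of $X$. The algorithm tries all $Q^4$ values.

For a set $S$, let $c_r(S)$ be the number of components of the graph on $S$ that joins pairs at distance at most $r$. Given $Z$ and $r>0$, define
$$F_r=\{v\in V: d(v,Z)>\eta r\},\qquad Y_r=Z\cup(X\cap F_r).$$

We form a stochastic graph $G_r$ from the points $Z\cup F_r$ by joining pairs at distance at most $r$. Each component of the subgraph on $Z$ is contracted to a sure node, and the one containing $o$ is the root. The points of $F_r$ keep their probabilities and their grouping. Thus
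$$\kappa(G_r)=c_r(Y_r)-1,\qquad w(G_r)=c_r(Z)-1+p(F_r). \tag{1}$$

The algorithm is as follows.

- For each skeleton and each $r$, compute an estimate $\hat\kappa_r$ of $\mathbb E_X[\kappa(G_r)]$ using Theorem 4.1 with $\xi=\eta^3$.
- For each skeleton, compute $\int_0^\infty\hat\kappa_r\,dr$.
- Output the average of these integrals over the $Q^4$ choices.

The graph $G_r$ changes only at the $O(n^2)$ values $d(u,v)$ and $d(v,Z)/\eta$. Beyond the last of them it consists of the root alone. Each integral is therefore a sum of $O(n^2)$ terms.

### 3.2 The Analysis

We need three lemmas, whose proofs appear in the appendix. The first says that adding the skeleton has little effect, even though its points may act as Steiner points.

**Lemma 3.2.** $\ (1-20\eta)\mu\le \mathbb E_{X,Z}[MST(X\cup Z)]\le(1+2\eta)\mu.$

The second says that the skeleton is nevertheless close to the active points on average.

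**Lemma 3.3.** $\ \mathbb E_Z\big[\sum_{v}p_v\,d(v,Z)\big]\le 80\mu/\eta.$

The third bounds the effect of ignoring, at scale $r$, the points outside $Z\cup F_r$.

**Lemma 3.4.** *For every $X$ and $Z$,*
$$MST(X\cup Z)\le\int_0^\infty (c_r(Y_r)-1)\,dr\le\frac{MST(X\cup Z)}{1-2\eta}.$$

*Proof of Theorem 3.1.* By Kruskal's algorithm, an MST of a nonempty set $S$ has exactly $c_r(S)-1$ edges longer than $r$. Hence
$$MST(S)=\int_0^\infty(c_r(S)-1)\,dr. \tag{2}$$

Suppose first that the estimates $\hat\kappa_r$ were exact. By (1) and Lemmas 3.2 and 3.4, the output would lie between $(1-20\eta)\mu$ and $\frac{1+2\eta}{1-2\eta}\mu\le(1+5\eta)\mu$.

It remains to bound the error of the estimates. A point $v$ lies in $F_r$ exactly when $r<d(v,Z)/\eta$, so (1) and (2) give
$$\int_0^\infty w(G_r)\,dr=MST(Z)+\frac1\eta\sum_v p_v\,d(v,Z).$$
Doubling and shortcutting a tree shows that $MST(Z)\le 2\,MST(X\cup Z)$. By Lemmas 3.2 and 3.3, the average of the integral above is at most
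$$2(1+2\eta)\mu+80\mu/\eta^2\le 81\mu/\eta^2 .$$
The estimates therefore change the output by at most $81\xi\mu/\eta^2=81\eta\mu$. The total error is at most $101\eta\mu\le\epsilon\mu$.

Including the choice of $o$, we make $O(n^7)$ calls to Theorem 4.1, each with $\xi=\Theta(\epsilon^3)$. This gives the stated running time. □

The theorem also covers Euclidean points with rational coordinates, with the dimension part of the input. Round every distance up to a multiple of $\epsilon\ell$, where $\ell>0$ is a rational lower bound on the nonzero distances. This preserves the triangle inequality and changes each length by a factor of at most $1+\epsilon$.

Optimal tours and Steiner trees are within a factor 2 of the MST. Their expected lengths can therefore be estimated within a factor $2+\epsilon$ in the same time.

## 4 Counting Components in Stochastic Graphs

**Theorem 4.1.** *Given a stochastic graph $G$ with a sure root, and $0<\xi\le1/2$, we can deterministically estimate $\mathbb E[\kappa(G)]$ within $\pm\xi w(G)$ in time $2^{O(\xi^{-1}\log(1/\xi))}|G|^{O(1)}$.*

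Let $C(v)$ denote the component of an active node $v$ in the active subgraph. The theorem follows from an estimate for the size of a single component.

**Lemma 4.2.** *Let $s$ be a sure node of a stochastic graph $G$, and let $k\ge1$ and $1/\zeta\ge2$ be integers. We can deterministically estimate $\Pr[|C(s)|=k]$ within $\pm\zeta$ in time $(k/\zeta)^{O(k)}|G|^{O(1)}$.*

*Proof of Theorem 4.1.* Let $K=\lceil2/\xi\rceil$, and attach $K$ new sure leaves to the root, so that its component has more than $K$ nodes. The expected number of components with at most $K$ nodes is
$$\sum_v p_v\sum_{k=1}^K\frac1k\Pr[\,|C(v)|=k\mid v\text{ is active}\,], \tag{3}$$
where $v$ ranges over the original non-root nodes with $p_v>0$.

Every other component counted by $\kappa(G)$ contains more than $K$ active non-root nodes. The expected number of these components is at most $w(G)/K$.

To condition on $v$, make it sure and delete the rest of its group. Applying Lemma 4.2 with $\zeta=1/K^2$ estimates (3) within $w(G)/K$. The total error is at most $2w(G)/K\le\xi w(G)$. □

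### 4.1 The Construction

We now describe the algorithm for Lemma 4.2. Write $C=C(s)$, and set
$$\beta=\frac{\zeta}{4k},\qquad D=100(k/\zeta)^2.$$

First multiply the probability of every node other than $s$ by $1-\beta$. We call this *thinning*, and from now on $p$ denotes the thinned probabilities. Each group $A\neq\{s\}$ now activates no node with probability $e_A=1-p(A)\ge\beta$. For $v\ne s$, put
$$\lambda_v=p_v/e_{g(v)}\le p_v/\beta .$$

Let $N(v)$ be the set of neighbors of $v$. Call $v$ *light* if $p(N(v))\le D$, and *heavy* otherwise. If $s$ is heavy, we output 0.

Otherwise, fix a total order on the nodes. A *shape* is a nondecreasing function $\pi:\{2,\dots,k\}\to\{1,\dots,k-1\}$ with $\pi(i)<i$. There are at most $k^k$ shapes. Each shape defines a random experiment, whose variables take values among the nodes and a failure symbol $\bot$.

- Set $x_1=s$, and generate $x_2,\dots,x_k$ in order. If $x_{\pi(i)}$ is a light node, then $x_i$ equals each neighbor $v\ne s$ of that node with probability $\beta\lambda_v/D$. These probabilities sum to at most 1. In all remaining cases, $x_i=\bot$.
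- For each group $A\ne\{s\}$, independently choose $y_A$. It equals $v\in A$ with probability $p_v$, and $\bot$ with probability $e_A$.

Let $P_\pi$ be the probability that the following conditions all hold.

1. The values $x_1,\dots,x_k$ are light nodes from distinct groups.
2. For $i\ge2$, the node $x_i$ is not adjacent to any $x_j$ with $j<\pi(i)$. Also, $x_i<x_{i'}$ whenever $i<i'$ and $\pi(i)=\pi(i')$.
3. For every $i$ and every $A\ne\{s\}$, either $y_A=\bot$, or else $x_i\notin A$ and $y_A$ is not adjacent to $x_i$.

The first two conditions describe a breadth-first search. The third accounts for the absence of further active neighbors.

### 4.2 The Analysis

The next two lemmas are proved in the appendix.

**Lemma 4.3.** *Thinning changes $\Pr[|C|=k]$ by at most $\zeta/4$. After thinning, the probability that $|C|=k$ and $C$ contains a heavy node is at most $\zeta/4$.*

**Lemma 4.4.** *If $s$ is light, then*
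$$\Pr[\,|C|=k\text{ and all nodes of }C\text{ are light}\,]=(D/\beta)^{k-1}\sum_\pi P_\pi .$$

*Proof of Lemma 4.2.* If $s$ is heavy, Lemma 4.3 shows that the output 0 is accurate enough. Suppose that $s$ is light.

In the experiment for $\pi$, each variable other than $x_1$ is generated from a single earlier variable, if we regard each $y_A$ as a child of $x_1$. Conditions 1–3 are conjunctions of constraints on at most two variables. Theorem 5.1 below therefore estimates each $P_\pi$ within
$$\delta=\frac{\zeta}{2k^k(D/\beta)^{k-1}}$$
in time polynomial in $|G|$, $k$ and $1/\delta=(k/\zeta)^{O(k)}$.

We output the right side of Lemma 4.4, computed from these estimates. They contribute an error of at most $\zeta/2$, and Lemma 4.3 contributes at most another $\zeta/2$. □

## 5 Stochastic Assignments with Pairwise Constraints

Consider random variables $x_1,\dots,x_m$ over an explicitly listed finite domain. We call them a *tree chain* if $x_1$ is constant and, for each $i>1$, there are an index $\pi(i)<i$ and a rational stochastic matrix $P_i$ such that
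$$\Pr[x_i=z\mid x_1,\dots,x_{i-1}]=P_i(x_{\pi(i)},z).$$
A *pairwise constraint* lists the allowed values of two variables. Constraints may be placed on any pairs, whether or not they are adjacent in the tree. A constraint on one variable is a constraint between that variable and $x_1$.

**Theorem 5.1.** *Given a tree chain, a set of pairwise constraints, and $0<\delta<1$, we can deterministically estimate the probability that all constraints hold within $\pm\delta$, in time polynomial in the input size and $1/\delta$.*

*Proof.* Let $M=\lceil(m/\delta)^2\rceil$. We eliminate the variables in reverse order, storing short lists of values for those already eliminated.

At stage $i$, the indices $i+1,\dots,m$ are partitioned into possibly empty blocks $J_1,\dots,J_i$. For every $l\le i$ and every domain value $y$, we store a list $\Lambda_l(y)$ of $M$ assignments to the variables of $J_l$, with repetitions allowed.

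These data define a distribution on all $m$ variables. First generate $x_1,\dots,x_i$ from the chain. Then, independently for each $l\le i$, assign the variables of $J_l$ using a uniform entry of $\Lambda_l(x_l)$.

At stage $m$ all blocks are empty, and this is the original distribution. At stage 1 it is uniform on a list of $M$ complete assignments, so we can compute the satisfaction probability exactly. It suffices to pass from stage $i$ to stage $i-1$ while changing that probability by at most $M^{-1/2}$.

*Merging two blocks.* Let $j=\pi(i)$. We replace $J_j$ and $J_i$ by the single block $J=J_j\cup\{i\}\cup J_i$, and leave the other blocks and their lists unchanged. Write $\tau$ for the assignment to $J$, and $\omega$ for the assignment to all other variables.

Fix a value $y$ with $\Pr[x_j=y]>0$. The new lists for other values may be filled arbitrarily. At stage $i$, given $x_j=y$, the assignments $\tau$ and $\omega$ are independent. The conditional law $\nu$ of $\tau$ can be listed explicitly, since it is obtained by choosing $x_i$, an entry of $\Lambda_j(y)$, and an entry of $\Lambda_i(x_i)$. Replacing $\nu$ by a list does not change the law of $\omega$.

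Write the indicator of all constraints as $\phi(\omega)\psi_\tau(\omega)$. Here $\psi_\tau$ checks the constraints involving at least one variable of $J$, and $\phi$ checks the rest. For functions of $\omega$, define
$$\langle f,f'\rangle=\mathbb E[f(\omega)f'(\omega)\mid x_j=y],\qquad \|f\|^2=\langle f,f\rangle .$$

*Computing inner products.* Fix $\tau$ and $\tau'$. Because the constraints are pairwise, $\psi_\tau\psi_{\tau'}$ is a constant times a product of functions of single variables of $\omega$. Averaging over the list entries turns it into a product $\prod_{l<i}u_l(x_l)$, with each $u_l$ explicitly computable.

Multiply by the indicator of $x_j=y$, sum out $x_{i-1},\dots,x_2$ in that order, and divide by $\Pr[x_j=y]$. Each variable is a leaf of the remaining tree when it is summed out. Thus $\langle\psi_\tau,\psi_{\tau'}\rangle$ is computed exactly in polynomial time.

*Choosing the list.* Let $\bar\psi=\sum_\tau\nu(\tau)\psi_\tau$ and $R_0=0$. For $h=1,\dots,M$, choose $\tau_h$ in the support of $\nu$ to minimize the norm of
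$$R_h=R_{h-1}+\psi_{\tau_h}-\bar\psi .$$
The squared norms being compared are determined by the inner products above. Since
$$\mathbb E_{\tau\sim\nu}\|R_{h-1}+\psi_\tau-\bar\psi\|^2=\|R_{h-1}\|^2+\mathbb E_{\tau\sim\nu}\|\psi_\tau-\bar\psi\|^2\le\|R_{h-1}\|^2+1,$$
we obtain $\|R_M\|^2\le M$.

Use $\tau_1,\dots,\tau_M$ as the new list $\Lambda_j(y)$. Given $x_j=y$, the satisfaction probability changes by
$$|\langle\phi,R_M/M\rangle|\le\|\phi\|\,\|R_M\|/M\le M^{-1/2}.$$
Averaging over $y$ and summing over the stages gives a total error of at most $mM^{-1/2}\le\delta$.

Only domain values are stored between stages. Every rational number used within a stage is computed directly from the input matrices and the lists, and has polynomial bit length. □

## 6 Complexity of Fully Polynomial Approximation

The reduction of Section 3 takes time polynomial in $1/\epsilon$. This lets us identify exactly what a deterministic fully polynomial approximation scheme (FPTAS) for independent points would require.

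**Theorem 6.1.** *The following statements are equivalent.*

*(a) The expected MST length of independent points in a metric space has an FPTAS.*

*(b) It has an FPTAS when all distances between distinct points are 1 or 2.*

*(c) Given an undirected graph with independently active nodes and two sure nodes $s,t$, the probability that $s$ and $t$ are connected can be deterministically estimated within $\pm\zeta$, in time polynomial in the input size and $1/\zeta$.*

*Proof.* Clearly (a) implies (b).

Assume (b), and take an $n$-node instance of (c) in which $s$ and $t$ are not adjacent. Put adjacent nodes at distance 1 and all other pairs at distance 2. If the active subgraph has $c$ components, then $MST(X)=|X|+c-2$. As in the reduction of [9], we compare two instances. Lowering $d(s,t)$ to 1 reduces the MST length by 1 if $s$ and $t$ were disconnected, and by 0 otherwise. Both expectations are at most $2n$, so two calls with $\epsilon=\zeta/(4n)$ give (c).

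Assume (c). For independent points, the graphs $G_r$ of Section 3 have independent nodes. Order their nodes with the root first. Then $\kappa(G_r)$ counts the active non-root nodes that are not connected to an earlier active node.

For each non-root node $v$, make $v$ sure and add a sure node adjacent to all earlier nodes. The new node is connected to $v$ exactly when some earlier active node is. Estimating each of these probabilities within $\xi$ gives $\mathbb E[\kappa(G_r)]$ within $\xi w(G_r)$, in time polynomial in $|G_r|$ and $1/\xi$. Substituting this procedure for Theorem 4.1 in Section 3 proves (a). □

## 7 Closing Remarks

We have shown that the expected MST length in any finite metric can be approximated deterministically to any fixed accuracy in polynomial time, for both independent and locational uncertainty. The degree of the polynomial does not depend on the accuracy. It is large, and we have not tried to reduce it.

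Whether the dependence on $1/\epsilon$ can be made polynomial remains open. Statement (c) of Theorem 6.1 is easy to achieve by random sampling, and an FPRAS is now known for two-terminal reliability under edge failures [5]. We know of no deterministic algorithm that achieves (c).

## A Proofs

For uniform $(a,b)$, the events $v\in Z_{a,b}$, for $v\neq o$, are pairwise independent. Their probabilities $q_v$ satisfy $\eta p_v-1/Q\le q_v\le\eta p_v$. Consequently, for distinct points $u,v\ne o$,
$$\Pr[v\in Z]\le2\eta p_v,\qquad \Pr[u,v\in Z]\le4\eta^2p_up_v. \tag{4}$$

**Proof of Lemma 3.2:**

For $v\ne o$, let $h(v)=d(v,X\setminus g(v))$. This is finite because $o\in X$, and it is independent of the choice made by $g(v)$. If $v$ is active, $h(v)$ is at most the length of the edge from $v$ to its parent in an MST of $X$ rooted at $o$. Hence
$$\sum_{v\ne o}p_v\,\mathbb E[h(v)]\le\mu. \tag{5}$$
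Attaching each skeleton point to $X$ gives
$$MST(X\cup Z)\le MST(X)+\sum_{z\in Z\setminus\{o\}}h(z).$$
The upper bound follows from (4) and (5).

For the lower bound, order all pairs of points by distance, breaking ties by a fixed rule. Let $T(S)$ be the resulting MST of $S$. A pair $uv$ of points of $S$ belongs to $T(S)$ exactly when no path in $S$ joins $u$ to $v$ using earlier pairs. Therefore
$$uv\in T(S)\ \text{ and }\ u,v\in S'\subseteq S\quad\Longrightarrow\quad uv\in T(S'). \tag{6}$$

For distinct $u,v$, let $\mathcal E_{uv}$ be the event that both lie in $X\cup Z$, but they do not both lie in $X$. This event depends only on $Z$ and on the groups of $u$ and $v$. If $u,v\ne o$, then (4) gives
$$\Pr[\mathcal E_{uv}]\le(4\eta+4\eta^2)p_up_v\le5\eta p_up_v. \tag{7}$$
The final bound also holds for $v=o$, since the event then requires $u\in Z$.

*Edges between groups.* Let $L$ be the total length of the edges of $T(X\cup Z)$ that join different groups and have an endpoint outside $X$. For $u,v$ in different groups, let $\mathcal T_{uv}$ be the event that
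$$uv\in T\big((X\setminus(g(u)\cup g(v)))\cup\{u,v\}\big).$$
This event depends only on the other groups. Summing over unordered pairs in different groups, we have
$$\mu=\sum_{\{u,v\}} d(u,v)\,p_up_v\Pr[\mathcal T_{uv}].$$
By (6), an edge $uv$ contributes to $L$ only if both $\mathcal E_{uv}$ and $\mathcal T_{uv}$ occur. These events are independent, so (7) yields $\mathbb E[L]\le5\eta\mu$.

*Edges within groups.* Let $H$ be the sum of $h(u)+h(v)$ over all unordered pairs of distinct points of $X\cup Z$ that share a group. Such a pair never lies entirely in $X$, so it is counted exactly when $\mathcal E_{uv}$ occurs. This event is independent of $h(u)$. By (5) and (7),
$$\mathbb E[H]\le\sum_{u\ne o}\mathbb E[h(u)]\sum_{v\in g(u)\setminus\{u\}}5\eta p_up_v\le5\eta\mu .$$

*Removing the skeleton.* Start with $T(X\cup Z)$. Replace each edge $uv$ within a group $A$ by the walk $u,u',v',v$, where $u'$ and $v'$ are the points of $X\setminus A$ nearest to $u$ and $v$. The middle edge has length at most $d(u,v)+h(u)+h(v)$. Mark the outer edges of these walks, and also the edges counted in $L$.

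The resulting multigraph is connected and spans $X\cup Z$. Its marked edges have total length at most $L+H$. Its unmarked edges have both endpoints in $X$, and total length at most $MST(X\cup Z)-L+H$.

In each component formed by the marked edges, double the edges and shortcut an Euler tour to visit only the points of $X$. Together with the unmarked edges, these tours connect $X$. Thus
$$MST(X)\le MST(X\cup Z)+L+3H.$$
Taking expectations proves the lower bound. □

**Proof of Lemma 3.3:**

Let $B(v,r)$ be the closed ball of radius $r$ around $v$. For $v\ne o$ and an integer $M\ge1$, let $\rho_v(M)$ be the least $r\ge0$ such that $o\in B(v,r)$ or $p(B(v,r))\ge M$. We first show that
$$\sum_{v\ne o}p_v\,\rho_v(M)\le8M\mu. \tag{8}$$

For each outcome $X$, fix a tour of $X$ of length at most $2\,MST(X)$. From an active point $v\ne o$, follow the tour for $2M$ edges, stopping earlier if $o$ is reached. Let $\ell(v)$ be the length traveled. Each edge is used by at most $2M$ starting points, so
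$$\sum_{v\in X\setminus\{o\}}\ell(v)\le4M\cdot MST(X).$$
The ball $B(v,\ell(v))$ contains either $o$ or $2M$ active points other than $v$.

The set $U=\{u:d(u,v)<\rho_v(M)\}$ does not contain $o$, and $p(U)<M$. Given that $v$ is active, the expected number of other active points in $U$ is less than $M$. By Markov's inequality, there are fewer than $2M$ of them with probability at least $1/2$. In that case $\ell(v)\ge\rho_v(M)$. Taking expectations in the preceding display proves (8).

Now put $M_j=2^{j+1}/\eta$ for $j\ge0$. If $\rho_v(M_j)\le r<\rho_v(M_{j+1})$, then $B=B(v,r)$ does not contain $o$, and $p(B)\ge M_j$. The variable $|B\cap Z_{a,b}|$ has mean at least
$$\eta p(B)-n/Q\ge2^{j+1}-1\ge2^j.$$
By pairwise independence, its variance is at most its mean. Chebyshev's inequality shows that it is zero with probability at most $2^{-j}$. The two samples forming $Z$ are independent, so $\Pr[d(v,Z)>r]\le4^{-j}$.

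We always have $d(v,Z)\le d(v,o)$, and $\rho_v(M_j)=d(v,o)$ for all large $j$. Integrating over $r$ gives
$$\mathbb E[d(v,Z)]\le\rho_v(M_0)+\sum_{j\ge0}4^{-j}\rho_v(M_{j+1}).$$
By (8),
$$\sum_v p_v\,\mathbb E[d(v,Z)]\le8\mu\Big(\frac2\eta+\sum_{j\ge0}4^{-j}\,\frac{2^{j+2}}\eta\Big)=\frac{80\mu}\eta .$$
□

**Proof of Lemma 3.4:**

Let $Y=X\cup Z$. Every point of $Y\setminus Y_r$ is within $\eta r\le r$ of $Z$. Adding these points to $Y_r$ creates no new component at threshold $r$, so $c_r(Y)\le c_r(Y_r)$.

Next, map each point of $Y\setminus Y_r$ to a nearest point of $Z$, and fix the points of $Y_r$. This maps $Y$ onto $Y_r$ and increases each distance by at most $2\eta r$. Hence $c_r(Y_r)\le c_{(1-2\eta)r}(Y)$. Integrate both inequalities using (2). □

**Proof of Lemma 4.3:**

Thinning can be carried out by deleting each active node other than $s$ independently with probability $\beta$. Before the deletions, choose a connected subset $C_0\subseteq C$ that contains $s$ and has $\min(|C|,k+1)$ nodes. With probability at least $1-k\beta=1-\zeta/4$, no node of $C_0$ is deleted. In that case a component of size at most $k$ is unchanged, and a larger component remains larger than $k$. This proves the first claim.

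For the second claim, suppose that $|C|=k$ and $C$ contains a heavy node. Then there is an active path $s=v_0,\dots,v_j$ with $j<k$, whose only heavy node is $v_j$. Moreover, $v_j$ has fewer than $k$ active neighbors.

A path can be active only if its nodes come from distinct groups, and its probability is then $p_{v_1}\cdots p_{v_j}$. Since $v_0,\dots,v_{j-1}$ are light, these probabilities sum to at most $\sum_{j<k}D^j\le D^k$ over all candidate paths.

Condition on one such path being active. Let $W$ count the active neighbors of $v_j$ in groups that the path does not meet. It is a sum of independent indicators, with mean at least $D-k$. Therefore
$$\Pr[W\le k]\le2^k\,\mathbb E[2^{-W}]\le2^ke^{-(D-k)/2}\le4^ke^{-D/2}.$$
The probability in the claim is thus at most $(4D)^ke^{-D/2}$.

With $R=k/\zeta\ge2$, we have $k\ln(4D)\le8R^2$, $\ \ln(4/\zeta)\le4R^2$, and $D/2=50R^2$. Hence $(4D)^ke^{-D/2}\le\zeta/4$. □

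**Proof of Lemma 4.4:**

Call a set $S$ *admissible* if it is connected, contains $s$, and consists of $k$ light nodes from distinct groups. Let $N(S)$ be the union of the neighborhoods of its nodes. The event $C=S$ says that $S$ is active and that no other group activates a neighbor of $S$. Thus
$$\Pr[C=S]=\prod_{v\in S\setminus\{s\}}p_v\prod_{A:\,A\cap S=\emptyset}\big(1-p(A\cap N(S))\big).$$

If $x_1,\dots,x_k$ list the nodes of $S$, condition 3 holds with probability
$$\alpha(S)=\prod_{v\in S\setminus\{s\}}e_{g(v)}\prod_{A:\,A\cap S=\emptyset}\big(1-p(A\cap N(S))\big).$$
It follows that
$$\Pr[C=S]=\alpha(S)\prod_{v\in S\setminus\{s\}}\lambda_v. \tag{9}$$

We claim that each admissible $S$ has exactly one pair, consisting of a shape $\pi$ and a listing $x_1=s,x_2,\dots,x_k$, in which every $x_i$ with $i\ge 2$ is adjacent to $x_{\pi(i)}$ and condition 2 holds. Breadth-first search from $s$, scanning neighbors in increasing order, produces such a pair.

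For uniqueness, note that $\pi$ is nondecreasing, so the listing after $s$ splits into consecutive blocks $\{x_i:\pi(i)=j\}$. Block $j$ lists, in increasing order, exactly the nodes of $S\setminus\{s\}$ that are adjacent to $x_j$ and to none of $x_1,\dots,x_{j-1}$. For $j\ge2$, the node $x_j$ lies in an earlier block, because $\pi(j)<j$. So the earlier blocks determine $x_1,\dots,x_j$, and hence block $j$. The claim follows by induction.

The experiment for this shape produces this listing with probability $(\beta/D)^{k-1}\prod_{v\in S\setminus\{s\}}\lambda_v$. By (9), the listing contributes $(\beta/D)^{k-1}\Pr[C=S]$ to $P_\pi$. Conversely, every outcome of positive probability that satisfies conditions 1 and 2 lists an admissible set in this way. Summing over the admissible sets proves the lemma. □
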